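# Exact Sampling from Combinations of Language Models in Optimally Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular Adaptive Rejection Sampling (MARS) samples exactly from any combination of language models that has an envelope. It makes its model queries one after another and stores every answer. A run with $Q$ queries therefore takes $Q$ sequential rounds and $Q$ trie nodes, and $Q$ can be exponential in the output length $L$. We strengthen this guarantee for every envelope.

For any $\rho>1$, a batched sampler returns the same samples as MARS with at most $\rho Q$ queries in at most $(L+1)\big(3+\log_\rho^+\frac{Q}{L+1}\big)$ rounds, on every run. For large vocabularies, no exact or nearly exact sampler with the same expected query overhead can improve the leading term by more than a factor of two. This factor tends to one as $\rho$ grows. Finally, with batches of size $W$, the optimal order of rounds and a constant query overhead are attainable while storing only $O(WL)$ trie nodes, provided the initial acceptance rate is at least $2^{-\mathrm{poly}(L)}$.

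## 1 Introduction

Products, minima, mixtures and constrained versions of language models define distributions that are normalized over complete sequences. A sampler for such a distribution spends three resources. It makes **queries** to the models, it waits for sequential **rounds** of those queries, and it holds answers in **memory**. Accelerators evaluate many prefixes at once, so the number of rounds can matter as much as the number of queries.

**Exact methods.** MARS (Anonymous, 2027) generalizes CARS (Parys et al., 2026) from hard constraints to an algebra of model combinations. Its main theorem says that the samples are exact and that the success probability of a descent never falls. That probability starts at $Z$, the target mass relative to the envelope. With $h=L+1$, the failure probability after $kh$ rounds is thus at most $(1-Z)^k$.

**Approximate methods.** Sequential Monte Carlo (Chan et al., 2026) advances all its particles together. It finishes in $h$ rounds and stores only its population, but it is biased at any fixed population size.

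**Our approach.** We attach Poisson clocks to the prefix tree, so that the prefixes MARS expands form an initial segment of a fixed order. We then query batches in that order. Whatever the batch sizes, at most $h$ batches can contain a query that MARS would not make. Letting the batches grow slowly therefore wastes little and finishes quickly. In particular, the failure probability after $(k+3)h$ rounds becomes at most $(1-Z)^{\lfloor\rho^k\rfloor}$.

This paper contributes three results.

1. A **batched sampler** that keeps the guarantees of MARS, makes at most $\rho$ times its queries, and needs logarithmically many rounds (Section 3).
2. A **bounded-memory sampler** that also removes the growing trie (Section 4).
3. A **lower bound** on rounds for all samplers, including those that guess ahead or make a small error (Section 5).

## 2 Sampling from Combinations of Language Models in Rounds

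We use the setting of Anonymous (2027). Outputs are sequences $u\$$ with $u\in\Sigma^{\le L}$, where $L\ge1$. A target $\varphi\ge0$ has total weight $Z>0$. An *envelope* is a nonnegative function $E$ with
$$E(u\$)\ge\varphi(u\$),\qquad E(u)\ge E(u\$)+\sum_{a\in\Sigma}E(ua).$$
It vanishes beyond length $L$. We scale $E$ and $\varphi$ so that $E(\varepsilon)=1$.

The *nodes* are the prefixes $u\in\Sigma^{\le L}$ with $E(u)>0$. They form a tree with at most $h=L+1$ nodes on any path from the root. The *slack* of a node is $\delta(u)=E(u)-\varphi(u\$)-\sum_{a\in\Sigma}E(ua)\ge0$. Summing over a subtree gives
$$E(u)=\sum_{v\succeq u}\big(\varphi(v\$)+\delta(v)\big).\tag{1}$$

**Costs.** A *query* at $u$ returns $\varphi(u\$)$ and $(E(ua))_{a\in\Sigma}$. This is one MARS expansion, or one forward pass per component model. A repeated query is charged again. A *round* is a batch of queries chosen using only the answers of earlier rounds. A sampler has *width* $W$ if no round has more than $W$ queries.

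Memory is counted in *records* of $O(|\Sigma|)$ numbers, the size of one trie node. The buffer holding the requested samples is not counted. As in the analysis of MARS, arithmetic and random variates are exact.

Let $Q_n$ be the number of queries MARS makes for its first $n$ samples. Define
$$N=\mathbb E\,Q_n,\qquad g=\Big\lceil\log_{Wh}\big(5+\log_2(1/Z)\big)\Big\rceil,\qquad \log^+=\max(0,\log).$$
Then $g=1$ if $Z\ge2^{5-Wh}$, and $g=O(1)$ if $Z\ge2^{-\mathrm{poly}(L)}$. Our samplers know neither $N$ nor $Z$.

**Table 1:** The cost of $n$ samples. The first two rows hold on every run. The other query and round counts are expectations. The last row concerns the instances of Theorem 3, with $n=1$, arbitrarily small $\eta$, and $\ln\rho\le\kappa\le2\ln\rho$.

| Sampler | Queries | Rounds | Records |
|---|---|---|---|
| MARS | $Q_n$ | $Q_n$ | $Q_n$ |
| Algorithm 1 | $\le\rho Q_n$ | $\le Q_n/W+h\big(3+\log_\rho^+(Q_n/h)\big)$ | $\le\rho Q_n$ |
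| Algorithm 2 | $O(gN)$ | $O\big(gN/W+h\log(2+N/h)\big)$ | $O(Wh)$ |
| Any sampler | if $\le\rho N$ | $\ge\max\{N/(4W),\ (1-\eta)h\ln(N/h)/\kappa\}$ | unlimited |

**Existing exact methods.** We need three facts about MARS (Anonymous, 2027, Lemma A.2 and Equations (4) and (6)). Suppose its trie is $\mathcal K$.

- The root mass is $q=Z+\sum_{v\notin\mathcal K}\delta(v)$.
- A descent yields $v\$$ with probability $\varphi(v\$)/q$.
- A descent expands a given $v\notin\mathcal K$ with probability $E(v)/q$. By the rejection rule, it is therefore rejected at $v$ with probability $\delta(v)/q$.

A descent that ends at $v$ adds all prefixes of $v$ to the trie.

Zhang (2026) determines the trade-off between queries and rounds for exact sampling from a flat list of weights with known bounds. In that setting every item can be queried in the first round. On a prefix tree, the bound at a node is unknown until its parent is queried, and our results determine what this dependence costs.

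## 3 Batched Adaptive Rejection Sampling

**Clocks.** Give each node $v$ two independent Poisson clocks: an *acceptance clock* of rate $\varphi(v\$)$ and a *rejection clock* of rate $\delta(v)$. The acceptance rings together form a Poisson process of rate $Z$. Their labels $v\$$ are independent draws from $\varphi/Z$, and are independent of the ring times. Let $\tau_n$ be the time of the $n$-th acceptance ring. Let $T_u$ be the time of the first ring of any clock in the subtree of $u$. By (1), $T_u$ is exponential with rate $E(u)$.

These times can be generated from the root down, as in A\* sampling (Maddison et al., 2014; Maddison, 2016). A query at $u$ reveals the rates of its two clocks and of its child subtrees. One of these, chosen in proportion to its rate, first rings at $T_u$. Each of the others first rings at $T_u$ plus an independent exponential time with its own rate. Later acceptance rings follow at exponential gaps. For the analysis, we regard all these draws as made in advance.

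**The algorithm.** Order the nodes by $(T_u,|u|)$, so that parents precede children. A node is *available* if it is unqueried and is either the root or the child of a queried node.

> **Algorithm 1** (Batched MARS)
>
> **Input:** an envelope, an overhead $\rho>1$, a width $W\in\{1,2,\dots,\infty\}$.
>
> Set $\alpha=\rho^{1/h}-1$ and $D=0$. Draw $T_\varepsilon$. Repeat:
>
> 1. Set $p=\min\{W,\,1+\lfloor\alpha D\rfloor\}$.
> 2. In one round, query the first $p$ available nodes, or all of them if there are fewer. Add their number to $D$.
> 3. Generate the first ring times of their clocks and of their child subtrees.
> 4. In time order, yield every acceptance ring of a queried node that has not been yielded and that precedes $T_v$ for all available $v$.

Theorem 1 shows that Algorithm 1 can be coupled with MARS so that both yield the same stream. For all $n$ at once, the $n$-th sample arrives after at most $\rho Q_n$ queries and at most
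$$Q_n/W+h\big(3+\log_\rho^+(Q_n/h)\big)$$
rounds. The overhead $\rho$ may be arbitrarily close to one.

**Example.** The largest trie reported by Anonymous (2027) has 9,216 nodes, with $L=128$. For a run of that size, with $\rho=2$ and no width limit, the bound is below 1,200 rounds.

## 4 Sampling in Bounded Memory

Anonymous (2027) suggests freezing the trie when memory runs out. This can be exponentially expensive. Let the model be uniform on $\{0,1\}^L$, and constrain the last $2L/3$ bits to be zero. Then $Z=2^{-2L/3}$ and $N\le h2^{L/3}$. A trie with at most $2^{L/3-1}$ nodes misses half the prefixes of length $L/3$, so its root mass is at least $1/2$. A sample then takes at least $2^{2L/3-1}$ descents in expectation, and each rejected descent makes a query.

**Sweeps.** Put $m=Wh$. A *sweep to time $t$* draws fresh clocks and traverses $\{u:T_u\le t\}$ in dictionary order, $W$ nodes at a time. It keeps the $n$ earliest acceptance rings, and *succeeds* if at least $n$ occur by time $t$. A sweep needs only $O(m)$ records, and a successful sweep gives exact samples.

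The difficulty is choosing $t$. If we repeatedly double $t$, we may pay for almost the same tree $\log(1/Z)$ times. If we take larger jumps, we may enter a much larger tree.

**Pilots.** We predict the size of a sweep using a tree that is reproducible from four random numbers. Let $I_\varepsilon=[0,1)$. Give the children of $u$ consecutive half-open subintervals of $I_u$, of lengths $E(ua)$, in token order from the left. For $j\ge1$, put $t_j=2^jn$. A *pilot* consists of independent uniform $a_1,b_1,a_2,b_2\in[0,1)$, and defines the points
$$x_{j,i,e}=\frac{i+\big((a_e+ib_e)\bmod1\big)}{t_j},\qquad 0\le i<t_j,\quad e\in\{1,2\}.$$
The *level* of $u$ is the least $j$ for which $I_u$ contains some $x_{j,i,e}$. The nodes of level at most $j$ form a subtree $H_j$.

Lemma 4 gives a procedure $\mathrm{SELECT}(B;j_1,\dots,j_m)$ that compares $m$ levels against a size budget $B$ using $O(B)$ queries in total. It returns an index $i\in\{0,\dots,m\}$. If $i\ge1$, it *certifies* the level $j_i$, meaning that $|H_{j_i}|\le14B$.

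> **Algorithm 2** (Batched MARS in bounded memory)
>
> **Input:** an envelope, a sample count $n$, a finite width $W$.
>
> 1. Let $\tau$ be the earlier of $\tau_n$ and the first time $t$ with $|\{u:T_u\le t\}|\ge m$. Run Algorithm 1 with $\rho=2$ until every available $v$ has $T_v>\tau$. Keep the samples up to time $\tau$. Stop if there are $n$ of them; otherwise discard the trie.
> 2. For $B=m,2m,4m,\dots$, draw a fresh pilot and run the following *phase*.
>    - *Ascent.* For $\Delta=1,m,m^2,\dots$, set $i=\mathrm{SELECT}(B;\Delta,2\Delta,\dots,m\Delta)$, until $i<m$. Then set $j=i\Delta$.
>    - *Refinement.* While $\Delta>1$: divide $\Delta$ by $m$, set $i=\mathrm{SELECT}(B;j+\Delta,\dots,j+m\Delta)$, and add $i\Delta$ to $j$.
>
>    After every call to SELECT, let $\hat\jmath$ be the highest level certified in this phase, if there is one, and sweep to time $t_{\hat\jmath}$. If the sweep succeeds, fill in the missing samples from its earliest rings and stop.

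Theorem 2 shows that Algorithm 2 is exact, stores $O(Wh)$ records, and has the expected costs in Table 1. For comparison, $W$ descents of MARS can already create $Wh$ records.

## 5 A Lower Bound on Rounds

For $\rho>1$, let $\kappa>0$ solve
$$\frac{e^\kappa-1}{\kappa}=\rho.\tag{2}$$
The left side equals $\int_0^1e^{\kappa s}ds$, which lies between $e^{\kappa/2}$ and $e^\kappa$. Hence $\ln\rho\le\kappa\le2\ln\rho$. Since $\kappa=\ln(1+\rho\kappa)$, we also have $\kappa/\ln\rho\to1$ as $\rho\to\infty$.

Theorem 3 shows that a sampler with expected query overhead $\rho$ needs about $h\ln(N/h)/\kappa$ rounds on some instances. Thus the length and the logarithm must multiply. Algorithm 1 has the best leading constant up to the factor $\kappa/\ln\rho\le2$, and Algorithm 2 has the best order of rounds at every width when $g=O(1)$.

The hard instances use one language model and a Boolean verifier of complete outputs. The sampler may query any prefix, including guessed continuations as in speculative decoding (Leviathan et al., 2023). The vocabulary size needed for the bound does not depend on $L$ or $N$.

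## 6 Additional Related Work

The Poisson view of adaptive rejection sampling is due to Maddison (2016), who applies it to A\* sampling and to OS\* (Dymetman et al., 2012). Kool et al. (2019) use top-down generation in a beam search that samples from one model without replacement. The estimate in Lemma 1 is a tree analogue of Zhang's (2026) formula for cached rejection sampling. Zhang also uses geometric batch schedules and lower bounds with several hidden weight scales.

Lemma 2(a) is the standard depth argument for parallel branch-and-bound (see Karp & Zhang, 1993). Lemma 2(b) is the argument of Blelloch et al. (1999) for parallel depth-first schedules. Theorem 1 combines the first with the clock coupling and a batch rule that bounds waste on every run.

Algorithm 2 borrows budget doubling and threshold search from IBEX (Helmert et al., 2019), which pays a logarithmic factor for testing thresholds separately. Lemma 4 shares that work among thresholds. Related small-memory search problems are studied by Karp et al. (1986), Pietracaprina et al. (2013) and Borst et al. (2022). The last of these selects the $k$-th node of a heap in $O(k\log^3k)$ expected steps and $O(\log k)$ space. Our intervals follow arithmetic sampling (Vilnis et al., 2023).

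## Reproducibility Statement

All results are proved in Appendix A. The proofs are not machine-checked, and we report no experiments. The constants in Theorem 2 are not optimized. For fixed $\rho$, the exact leading constant between $1/\kappa$ and $1/\ln\rho$ remains open.

# Appendix

## A Proofs

**Notation.** Write $S_n=\{u:T_u\le\tau_n\}$ and $F(t)=\sum_u\min\{1,tE(u)\}$. The function $F$ is nondecreasing, and $F(ct)\le cF(t)$ for $c\ge1$.

### A.1 Batching

**Lemma 1 (Coupling).** *MARS can be run on the clocks so that it yields the acceptance rings in time order and has trie $S_n$ at its $n$-th sample. In particular $Q_n=|S_n|$, and $\tfrac12F(n/Z)\le N\le F(n/Z)$.*

*Proof.* Process the rings in time order, ignoring rejection rings at nodes already in the trie $\mathcal K$. The remaining clocks have total rate $q=Z+\sum_{v\notin\mathcal K}\delta(v)$. The next ring is an acceptance at $v$ with probability $\varphi(v\$)/q$, and a rejection at $v\notin\mathcal K$ with probability $\delta(v)/q$. Adding the prefixes of $v$ to $\mathcal K$ therefore reproduces a descent. An ignored ring would add nothing, so the trie at time $t$ is $\{u:T_u\le t\}$.

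Fix $u$ and put $y=nE(u)/Z$. By optional stopping, the expected number of rings in the subtree of $u$ up to $\tau_n$ is $E(u)\,\mathbb E\tau_n=y$. Thus $\Pr[u\in S_n]\le\min\{1,y\}$.

For the lower bound, consider all acceptance clocks together with all clocks in the subtree of $u$. Their total rate is at most $Z+E(u)$. If one of their first $n$ rings lies in that subtree, then $u\in S_n$. Hence
$$\Pr[u\in S_n]\ge1-(1+E(u)/Z)^{-n}\ge\frac{y}{1+y}\ge\tfrac12\min\{1,y\}.$$
Sum over $u$. ∎

Consider a tree with at most $h$ nodes on each root path, totally ordered with parents before children. Assume that querying a node reveals its children and their keys in this order. A *greedy traversal* chooses a size $p\ge1$ in each round and queries the first $p$ available nodes, or all of them if there are fewer. Given an initial segment $S$ of the order, call a round *full* if it queries $p$ nodes of $S$, and *short* otherwise.

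**Lemma 2 (Few short rounds).**

*(a) At most $h$ rounds are short, up to and including the round that completes $S$. With constant size $W$, the segment $S$ is completed within $|S|/W+h$ rounds.*

*(b) In dictionary order and with constant size $W$, the traversal can report the nodes in order using $O(Wh)$ records.*

*Proof.* (a) A short round queries every available node of $S$. Since $S$ is prefix-closed, its shallowest unqueried nodes are all available. Each short round therefore completes $S$ or increases the least depth of an unqueried node of $S$. There are at most $h$ depths.

(b) Let $f$ be the first unqueried node. Apply (a) to the segment ending at $f$. Nodes after $f$ were queried only in short rounds, so there are at most $Wh$ of them. Keep their records and those of the ancestors of $f$, and report the other nodes as $f$ passes them. Ancestors are likewise reported when first passed. A node that precedes $f$ and is not its ancestor has its whole subtree before $f$, so its record is no longer needed. ∎

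**Theorem 1 (Soundness, queries and rounds).** *For every envelope, $\rho>1$ and $W$, Algorithm 1 and MARS can be coupled so that (a) and (b) hold almost surely for all $n$.*

*(a) They yield the same stream of independent samples from $\varphi/Z$. At the $n$-th sample, the trie of Algorithm 1 contains that of MARS, so its root mass is no larger.*

*(b) Algorithm 1 yields its $n$-th sample after at most $\rho Q_n$ queries and at most $Q_n/W+h\big(3+\log^+_\rho(Q_n/h)\big)$ rounds.*

*(c) If $W=\infty$, then for every $k\ge0$ the first sample takes more than $(k+3)h$ rounds with probability at most $(1-Z)^{\lfloor\rho^k\rfloor}$.*

*Proof.* (a) Every unqueried node lies at or below an available node. Hence no unseen ring precedes the least $T_v$ over available $v$, and step 4 yields the acceptance rings in order. It yields the $n$-th exactly when all of $S_n$ has been queried. Apply Lemma 1.

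(b) We prove the bounds for completing any nonempty initial segment $S$, with $|S|$ in place of $Q_n$. Let $G$ count the queries in $S$ so far, and let $b$ count the short rounds so far. We claim that
$$D\le(1+\alpha)^bG.$$
A full round adds the same amount to $D$ and $G$, which preserves the claim. While $S$ is incomplete, the first available node belongs to $S$. A short round therefore makes some number $a\ge1$ of queries in $S$ and at most $p-1\le\alpha D$ outside it. The new total is at most $(1+\alpha)D+a\le(1+\alpha)^{b+1}(G+a)$. This proves the claim. Since $b\le h$, we finish with $D\le\rho|S|$.

There are at most $h$ short rounds, and at most $|S|/W$ full rounds with $p=W$. Let $f$ be the number of other full rounds. Each of them increases $D$ by at least one and multiplies it by at least $1+\alpha$. If $f>h$, then
$$h\rho^{(f-h)/h}\le D\le\rho|S|.$$
In all cases, $f\le h\big(2+\log_\rho^+(|S|/h)\big)$.

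(c) Let $X$ count the rings of all clocks up to $\tau_1$. It is geometric with success probability $Z$, and $Q_1\le hX$. By (b), needing more than $(k+3)h$ rounds implies $X>\rho^k$. ∎

### A.2 Bounded memory

**Lemma 3 (Pilots predict sweeps).**

*(a) $\mathbb E|H_j|\le4F(t_j)$.*

*(b) For $B'\ge h$, let $U=\sup\{F(t_j):|H_j|\le B'\}$, with $\sup\emptyset=0$. Then $\mathbb EU\le9B'$.*

*Proof.* (a) The point $x_{j,i,e}$ is uniform on the cell $[i/t_j,(i+1)/t_j)$. The expected number of points of levels $1,\dots,j$ in $I_u$ is thus $2E(u)\sum_{j'\le j}t_{j'}\le4t_jE(u)$. Hence $\Pr[u\in H_j]\le\min\{1,4t_jE(u)\}$.

(b) Fix $j$. Call $u$ heavy if $t_jE(u)\ge2$, and light otherwise. A heavy interval contains a whole cell, so all heavy nodes lie in $H_j$. Let $A$ be their number. Let $Y_e$ count the pairs $(i,u)$ with $u$ light and $x_{j,i,e}\in I_u$. A light interval meets at most three cells, so
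$$|H_j|\ge(A+Y_e)/3,\qquad \mu:=A+\mathbb EY_e\ge F(t_j).$$

For fixed $e$, the points are pairwise independent. Indeed, modulo one, $a_e+ib_e$ is uniform and independent of $b_e$, while $(i'-i)b_e$ is uniform for $i'\ne i$. Each point lies in at most $h$ intervals, so $\operatorname{Var}Y_e\le h\mu$. Chebyshev's inequality and the independence of $Y_1,Y_2$ give
$$\Pr\big[|H_j|<F(t_j)/6\big]\le\big(4h/F(t_j)\big)^2.$$

Take $y\ge6B'$, and let $j$ be the least level with $F(t_j)>y$. If there is none, then $U\le y$. Otherwise, since the trees are nested, $U>y$ implies $|H_j|\le B'<F(t_j)/6$. Therefore $\Pr[U>y]\le16h^2/y^2$. Integrating gives $\mathbb EU\le6B'+16h^2/(6B')\le9B'$. ∎

**Lemma 4 (Selecting a level).** *Fix a pilot, an integer $B\ge m$, and levels $j_1<\dots<j_m$. Put $G_0=\emptyset$ and $G_i=H_{j_i}$. A deterministic procedure SELECT of width $W$ uses $O(B/W)$ rounds and $O(m)$ records, and returns $c\in\{0,\dots,m\}$ such that*
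$$|G_c|\le14B,\qquad\text{and}\qquad c\ge i^*\text{ whenever }|G_{i^*}|\le B.$$

*Proof.* **Blocks.** Name a node $u$ by the left endpoint of $I_u$ and its length $|u|$. Lexicographic order on names agrees with dictionary order on nodes. A node $u$ is an ancestor of $v$ exactly when $|u|<|v|$ and $I_u$ contains the left endpoint of $I_v$.

A *block* is an interval of the dictionary order, stored through the names at its boundaries. For a block $\beta$, let $\hat\beta$ consist of $\beta$ and the ancestors of its first node. This is a subtree with fewer than $h$ nodes outside $\beta$. A query at a parent determines which children lie in $\hat\beta$ and in each $G_i$.

Put $s=\max\{m,\lfloor B/m\rfloor\}$, so that $1\le B/s\le2m$. We maintain a partition of the nodes into blocks. Each block carries a *mark* $c(\beta)$ satisfying
$$|\beta\cap G_{c(\beta)}|<2s.\tag{3}$$
Start with one block, marked $0$. When a block is cut, both parts inherit its mark. Perform $\lfloor6B/s\rfloor$ steps, each on a block $\beta$ of least mark, and then return the least mark.

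**A step when $B\ge m^2$.** Keep a pointer $i\in\{1,\dots,m\}$, initially $1$. Traverse $\hat\beta\cap G_i$ in dictionary order until $2s$ members of $\beta$ have been reported or the tree is exhausted.

- *Pass:* there are fewer than $2s$ members. Raise $c(\beta)$ to at least $i$, and set $i\leftarrow\min\{i+1,m\}$.
- *Fail:* there are at least $2s$ members. Cut $\beta$ just before the $(s+1)$-th. Raise the mark of the left part to at least $i$, and set $i\leftarrow\max\{i-1,1\}$.

**A step when $B<m^2$.** Here $s=m$. Traverse $\hat\beta\cap G_m$ in order of level, breaking ties by name. Stop when the fully queried initial segment contains $2s$ members of $\beta$, or the tree is exhausted. This determines the largest $c$ with $|\beta\cap G_c|<2s$. Set $c(\beta)=c$. If $c<m$, the first $2s$ members found lie in $G_{c+1}$; cut $\beta$ so that each part receives $s$ of them.

**Cost and size.** Both kinds of step preserve (3), and neither lowers a mark. By Lemma 2, a step takes at most $(2s+h)/W+h\le4s/W$ rounds. The first kind needs $O(m)$ records by Lemma 2(b). The second makes at most $4m$ queries and can keep them all. There are at most $7B/s\le14m$ blocks. The resource bounds follow, and (3) gives $|G_c|\le2s\cdot7B/s=14B$ for the returned index.

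**Progress.** Fix $i^*\ge1$ with $|G_{i^*}|\le B$. Let $a$ be the number of blocks with mark below $i^*$, and define
$$\Phi=2a+4\sum_\beta\Big(\frac{|\beta\cap G_{i^*}|}{s}-1\Big)_++|i-i^*|.$$
Omit the last term when $B<m^2$. Initially $\Phi\le6B/s$, using $m\le B/s$ when $B\ge m^2$. A cut never increases the sum. It lowers the sum by one if both parts contain at least $s$ members of $G_{i^*}$.

While $a>0$, the chosen block has mark below $i^*$. The possible steps are as follows.

| Step | Effect | Change in $\Phi$ |
|---|---|---|
| Pass, $i<i^*$ | The pointer approaches $i^*$. | $\le-1$ |
| Pass, $i\ge i^*$ | $a$ falls by one. | $\le-2+1$ |
| Fail, $i>i^*$ | The left mark exceeds $i^*$, so $a$ is unchanged. The pointer approaches $i^*$. | $\le-1$ |
| Fail, $i\le i^*$ | The sum falls by one, and $a$ rises by at most one. | $\le-4+2+1$ |
| $B<m^2$, $c\ge i^*$ | $a$ falls by one. | $\le-2$ |
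| $B<m^2$, $c<i^*$ | The sum falls by one, and $a$ rises by one. | $\le-4+2$ |

If $a$ were still positive after $\lfloor6B/s\rfloor$ steps, we would have both $\Phi<1$ and $\Phi\ge2$. So every final mark is at least $i^*$. ∎

**Theorem 2 (Queries, rounds and memory together).** *For every envelope, $n\ge1$ and finite $W$, Algorithm 2 terminates almost surely and returns $n$ independent samples from $\varphi/Z$. It has width $W$ and always stores $O(Wh)$ records. In expectation it uses*
$$O(gN)\text{ queries}\qquad\text{and}\qquad O\big(gN/W+h\log(2+N/h)\big)\text{ rounds}.$$
*All implied constants are absolute.*

*Proof.* **Soundness.** The time $\tau$ is a stopping time for the clocks. The labels of later acceptance rings are therefore independent target samples, independent of the history up to $\tau$. Replacing them by fresh target samples preserves the law of the first $n$ labels.

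Step 2 supplies such fresh samples. The horizon of each sweep is fixed before its clocks are drawn. Its success depends only on the acceptance times, which are independent of the labels.

**Step 1.** All nodes and acceptance rings earlier than the least available time are known, so the algorithm can test its stopping condition. One ring adds at most $h$ nodes. The segment $\{u:T_u\le\tau\}$ thus has at most $\min\{Q_n,m+h\}$ nodes. By the proof of Theorem 1(b), step 1 uses $O(m)$ records and at most $2Q_n$ queries. By Jensen's inequality, its expected number of rounds is at most $N/W+h(3+\log_2(1+N/h))$.

Step 2 is reached only if $Q_n\ge m$, which has probability at most $\min\{1,N/m\}$. It uses $O(m)$ records by Lemmas 2(b) and 4.

**The cost of a phase.** Put $j^*=\lceil\log_2(1/Z)\rceil+4$. Then $16n\le t_{j^*}Z<32n$ and $j^*\le m^g$. In a sweep to time at least $t_{j^*}$, the number of acceptance rings is Poisson with mean at least $16n$. By Chebyshev's inequality, such a sweep fails with probability at most $16/225<1/8$.

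If the first $g$ ascent calls all return $m$, then a level at least $j^*$ has been certified. Every subsequent sweep in the phase then succeeds with probability at least $7/8$. Otherwise the whole phase has at most $2g$ calls. Thus, given the pilot, the expected number of calls is at most $2g+2$.

Take $U$ from Lemma 3 with $B'=14B$. Given the pilot and the past, a sweep at a certified level $j$ visits $\sum_u(1-e^{-t_jE(u)})\le F(t_j)\le U$ nodes in expectation. It takes at most $U/W+h$ expected rounds. Since $h\le B/W$ and $\mathbb EU=O(B)$, a phase takes $O(gB/W)$ expected rounds.

**The success of a phase.** Suppose $|H_{j^*}|\le B$. If the ascent never ends, it certifies arbitrarily high levels. If it ends with $i<m$, Lemma 4 implies $(i+1)\Delta>j^*$, that is, $j+\Delta>j^*$.

Each refinement call preserves this inequality. If it returns $i<m$, the same argument applies. If it returns $m$, the new $j$ equals the old $j+\Delta$. At $\Delta=1$ we obtain $j\ge j^*$. Hence a phase that has not already succeeded performs a sweep to time at least $t_{j^*}$.

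By Lemmas 1 and 3,
$$\mathbb E|H_{j^*}|\le4F(t_{j^*})\le128F(n/Z)\le256N.$$
For $B\ge2048N$, Markov's inequality shows that a phase fails with probability at most $1/8+1/8$. Budgets double, while the probability of continuing falls by a factor of at least four. Step 2 therefore terminates almost surely and takes $O(g(m+N)/W)$ expected rounds.

Finally, $\min\{1,N/m\}(m+N)\le2N$. Step 2 uses fresh randomness, so it contributes $O(gN/W)$ expected rounds overall, each with at most $W$ queries. ∎

### A.3 The lower bound

**Theorem 3 (Lower bound on rounds).** *Fix $\rho>1$ and $\eta\in(0,1)$, and define $\kappa$ by (2). There is $\theta>0$ with the following property. Suppose $|\Sigma|\ge\theta^{-5}$, let $d$ be an integer with $1\le d\le\theta h$, and put $M=|\Sigma|^d$.*

*Consider a sampler of width $W\le\infty$ that may query arbitrary prefixes. Suppose that on every instance it returns one sample within total variation distance $\theta$ of the target, using at most $\rho N$ expected queries. Then there is an instance with $Mh/4\le N\le Mh$ on which its number of rounds $R$ satisfies*
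$$\mathbb ER\ge\max\Big\{\frac{Mh}{4W},\ (1-\eta)\frac{h\ln M}{\kappa}\Big\}.$$

*Proof.* Take $\theta\le1/10$. Constants in $O(\cdot)$ depend only on $\rho$.

**The instances.** List the prefixes of length $d$ as $v_1,\dots,v_M$. Extend each $v_x$ to a sequence $z_x$ of length $L$ using independent uniform tokens. Let the model $P$ give $z_x\$$ probability proportional to $\theta^x$, and use its prefix probabilities as the envelope. For nonempty $X\subseteq\{1,\dots,M\}$, *instance $X$* reweights $P$ by the verifier that accepts exactly the $z_x\$$ with $x\in X$. Membership of $x$ in $X$ affects only the answer at $z_x$.

*Track $x$* consists of the $h-d\ge(1-\theta)h$ nodes from $v_x$ to $z_x$. A query *belongs to $x$* if it has $v_x$ as a prefix. Expectations below include the random tracks.

**Guessing gains little.** Call a track node *touched* if it is a prefix of a query made so far. After each round, reveal the touched nodes and the first untouched node of every track. For fixed $X$, this information determines all answers received. Given it, the remaining tokens are still independent and uniform.

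Suppose a round has $q$ queries belonging to $x$. Call the number of newly touched nodes of that track, beyond the first, its *luck* in this round. Luck at least $j$ requires a query to match $j$ unrevealed tokens. The conditional expected luck is therefore at most
$$q\sum_{j\ge1}|\Sigma|^{-j}\le\theta^4q.\tag{4}$$

**Earlier tracks must be completed.** Let $y<\min X$. The target gives $z_y\$$ probability zero on $X$, and at least $1-\theta$ on $X\cup\{y\}$. With the same random bits, the two runs agree unless $z_y$ is queried. So the sampler queries $z_y$ on $X$ with probability at least $1-3\theta$.

Completing a track requires its queries and its total luck to sum to at least $(1-\theta)h$. By (4), the expected number of queries belonging to $y$ is at least
$$\frac{(1-3\theta)(1-\theta)h}{1+\theta^4}\ge(1-5\theta)h.\tag{5}$$

Call the run on $X=\{M\}$ the *base run*. By (5), it makes at least $(M-1)(1-5\theta)h\ge Mh/4$ expected queries, which gives the first bound on $\mathbb ER$. For every fixed choice of tracks, MARS also reaches each $z_y$, $y<M$, with probability at least $1-3\theta$, and then expands that whole track. The tree has at most $Mh$ nodes. Hence $Mh/4\le N\le Mh$.

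**Later tracks can receive few queries.** For $x<M$, let $r_x$ be the round in which the base run first queries $z_x$, or $\infty$ if it never does. Let $C_x$ count its queries through round $r_x$. Let $A_x$ count those among them that belong to tracks $y>x$. The run on $\{x,M\}$ makes the same queries through that round.

On $\{x,M\}$ we have $Z\ge P(z_x\$)$. Separating the prefixes of $z_1,\dots,z_x$ from the other nodes, Lemma 1 gives
$$N\le F(1/Z)\le xh+h\sum_{y>x}\theta^{y-x}\le(x+1)h.$$
Combine the query guarantee on this instance with (5) for the tracks $y<x$:
$$\mathbb EC_x\le\rho(x+1)h,\qquad \mathbb EA_x\le(\rho-1+5\theta)xh+(\rho+1)h.\tag{6}$$

**Most tracks are completed slowly.** In the base run, call $x<M$ *good* if $r_x<\infty$ and, through round $r_x$, its track receives at most $h/\theta^2$ queries and has total luck at most $\theta h$. We bound the three ways this can fail.

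First, $\Pr[r_x=\infty]\le3\theta$.

Second, sum the luck over the rounds at whose end the track has received at most $h/\theta^2$ queries. Whether a round qualifies is known before its answers arrive. By (4), the sum has expectation at most $\theta^2h$, so it exceeds $\theta h$ with probability at most $\theta$.

Third, let $K$ count the tracks $x<M$ in a range $[Y,2Y)$ that have $r_x<\infty$ and receive more than $h/\theta^2$ queries through round $r_x$. Order them by $r_x$. The $i$-th has $C_x\ge ih/\theta^2$. By (6),
$$\frac{h}{2\theta^2}\,\mathbb EK^2\le\sum_{Y\le x<\min\{2Y,M\}}\mathbb EC_x\le2\rho Y^2h.$$
Thus $\mathbb EK/Y\le2\sqrt\rho\,\theta$.

Give track $x$ the weight $\ln(1+1/x)\le1/x$. The weights of the tracks $x<M$ sum to $\ln M$. Summing the third estimate over $Y=1,2,4,\dots$ and using the first two gives
$$\mathbb E\sum_{x\text{ good}}\ln(1+1/x)\ge(1-O(\theta))\ln M.\tag{7}$$

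**Tracks that finish together cause waste.** Put $w=(1-2\theta)h$. A good track $y$ is queried in at least $w$ different rounds up to $r_y$. At most $|r_y-r_x|$ of these come after $r_x$. For good $x$ it follows that
$$A_x\ge\sum_{y>x,\ y\text{ good}}\big(w-|r_y-r_x|\big)_+.$$

Partition the real line into windows of length $w$, with an independent uniform shift. Two times at distance $r$ share a window with probability $(1-r/w)_+$. For good $x$, let $c_x$ count the good $y\ge x$ for which $r_y$ shares the window of $r_x$. Set $c_x=0$ for other $x$. By (6),
$$\mathbb Ec_x\le1+\mathbb EA_x/w\le(\rho-1+O(\theta))x+O(1),$$
and therefore
$$\mathbb E\sum_{x<M}\frac{c_x}{x^2}\le(\rho-1+O(\theta))\ln M+O(1).\tag{8}$$

**Many windows are needed.** Fix a window, and let $J$ be the set of good tracks that finish in it. Define
$$\tilde J=\bigcup_{x\in J}[x,x+1),\qquad \mu=\int_{\tilde J}\frac{ds}{s},\qquad \nu(s)=\int_{\tilde J\cap(s,\infty)}\frac{ds'}{s'}.$$
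For $x\in J$ and $s\in[x,x+1)$, the set $\tilde J\cap(s,\infty)$ has length at most $c_x$. Hence $\nu(s)\le\ln(1+c_x/s)$, and
$$\sum_{x\in J}\frac{c_x}{x^2}\ge\int_{\tilde J}\big(e^{\nu(s)}-1\big)\frac{ds}{s}=e^\mu-1-\mu\ge(e^\kappa-1)\mu-\Gamma.$$
The last step uses the tangent at $\mu=\kappa$, with $\Gamma=1+(\kappa-1)e^\kappa>0$.

At most $R/w+2$ windows contain a finishing time, and their values of $\mu$ add up to the sum in (7). Sum over these windows and apply (7) and (8):
$$\Gamma\big(\mathbb ER/w+2\big)\ge\big(e^\kappa-\rho-O(\theta)\big)\ln M-O(1).$$
By (2), $e^\kappa-\rho=\Gamma/\kappa$. Consequently
$$\mathbb ER\ge(1-2\theta)h\Big(\big(1/\kappa-O(\theta)\big)\ln M-O(1)\Big).$$
Since $\ln M\ge5\ln(1/\theta)$, this is at least $(1-\eta)h\ln M/\kappa$ once $\theta$ is small enough in terms of $\rho$ and $\eta$.

Both bounds concern the same average over tracks in the base run. Some fixed choice of tracks attains at least that average, and it is the required instance. ∎
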